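# BranchStop: The Limits of Quickest Misinformation Detection When the Retweet Tree Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far misinformation must spread before it can be detected when a platform sees noisy labels of retweets but not who retweeted whom. We use the QuickStop criterion, which charges for errors and charges $c$ for each retweet of misinformation. Edge types form a Markov chain along the branches of a hidden random tree. If news and misinformation have different label frequencies, the optimal cost is of order $c\log(1/c)$. If the frequencies agree, there is a sharp transition governed by an explicit sum $\Theta$ of eigenvalue excesses over the Kesten–Stigum bound. The optimal cost is $c(\log(1/c))^{\kappa+o(1)}$ when $\Theta>1$, and $c^{\gamma+o(1)}$ with $\gamma<1$ when $\Theta<1$. We find both exponents for all irreducible transition matrices and all classifiers. An algorithm named BranchStop, which stores a constant number of counters, attains $\kappa$ and comes arbitrarily close to $\gamma$. Above the threshold it needs no trained model of misinformation.

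## 1 Introduction

A platform that monitors a suspicious post learns from every retweet, but every retweet also exposes more people. Wei, Kang, Wang and Ying [1] formulated this trade-off as an optimal stopping problem in which waiting is costly only when the post is misinformation. Their algorithm, QuickStop, classifies the edge that carries each retweet, treats successive classes as a Markov chain, and compares the posterior with fixed thresholds. They emphasize that the retweet tree is often unavailable and that the classifier makes errors.

On a branching cascade, however, a retweet depends on its parent, and the parent is rarely the preceding retweet. When the tree is hidden, consecutive observations become nearly independent. The platform can still count labels, but a campaign can defeat counting by matching the label frequencies of ordinary news. The question is then how much the pattern of spreading reveals, and how soon.

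We answer this question by combining two observations.

- **Evidence accumulates on a logarithmic clock.** The pattern of spreading survives in slow fluctuations of the label frequencies. On the time scale $\log n$, these fluctuations behave like the output of a partially observed linear system.

- **Rare cascades determine the expected damage.** A mode that exceeds the Kesten–Stigum bound by $\theta$ has signal strength $n^\theta$ times a random amplitude. All such modes remain invisible up to retweet $n$ with probability about $n^{-\Theta}$, where $\Theta$ is the sum of the excesses. These cascades cause damage $n$, which suggests a transition at $\Theta=1$.

Our contributions are as follows.

- **Problem Formulation and Limits.** We determine the exponents of the optimal cost over all stopping rules (Theorem 2). The main step is the exact polynomial decay rate of the Hellinger transform of the label sequence (Theorem 1). No stability, reversibility, diagonalizability or observability assumption is needed.

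- **Algorithm and Analysis.** BranchStop achieves these exponents without inferring the tree or the true edge types (Theorem 3). The threshold is unchanged by any invertible classification noise.

- **Evaluations.** We solve a four-type model in closed form. Its Kesten–Stigum bound is at correlation $1/2$, but quick detection begins only at $5/6$. At correlation $0.9$, the asymmetric cost of [1] gives $c^{1+o(1)}$, whereas the classical symmetric cost gives about $c^{0.547}$.

Later work on the QuickStop problem [2, 3] uses the paths of a given graph. Recent sharp results on sequential tests [4] assume an observed ergodic chain. Neither setting covers the problem studied here. Section 6 discusses these and other related papers.

## 2 Model and Problem Statement

Hypothesis $H_0$ is news and $H_1$ is misinformation. The model under $H_h$ consists of

- a finite set $\mathcal Z_h$ of edge types and an irreducible transition matrix $\alpha_h$;
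- a strictly positive initial law $p_0^h$ and a recency parameter $b_h\ge1$;
- a label map $\phi_h$ from $\mathcal Z_h$ onto a common set $\mathcal Y$.

We omit $h$ when a statement applies to either model.

Post $0$ is the source. Retweet $k\geq 1$ independently chooses a parent $j\in\{0,\dots,k-1\}$ with probability proportional to $\binom{j+b-1}{j}$. Its type $Z_k$ is drawn from $\alpha(\cdot|Z_j)$, or from $p_0$ if $j=0$. For $b=1$, this is the order of events when every post is retweeted at the same constant rate. Larger $b$ favors recent posts.

The platform observes only the labels $Y_k=\phi(Z_k)$. Random classification errors and erasures are covered by taking the pair (true type, reported label) as the type.

Let $p_k$ be the conditional law of $Z_{k+1}$ given $Z_1,\dots,Z_k$. Then
$$p_k=p_{k-1}+\frac{b}{k+b}\bigl(\alpha(\cdot|Z_k)-p_{k-1}\bigr).\tag{1}$$
Every finite type sequence has positive probability. Let $\mu_h$ be the stationary law of $\alpha_h$, and let $\nu_h$ be its image under $\phi_h$. We call the misinformation *camouflaged* if $\nu_0=\nu_1=:\nu$.

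## 3 The Optimal Cost of Quickest Misinformation Detection

A rule consists of a stopping time $T\ge1$ of the labels and a decision $\delta$. Fix positive priors $\pi_0,\pi_1$ and error costs $c_{\rm I},c_{\rm II}$. Following [1], define
$$J(c)=\inf_{T,\delta}\Big\{\pi_0c_{\rm I}\,\mathbb P_0(\delta=1)+\pi_1c_{\rm II}\,\mathbb P_1(\delta=0)+\pi_1c\,\mathbb E_1T\Big\}.$$
We let $c\to0$ and write $\ell=\log(1/c)$.

### The Fluctuation System

Let $V_h$ be the space of zero-sum vectors on $\mathcal Z_h$, with inner product $\sum_z u(z)v(z)/\mu_h(z)$. Give zero-sum vectors on $\mathcal Y$ the analogous inner product with $\nu_h$. Define
$$(D_hv)(y)=\sum_{\phi_h(z)=y}v(z),\qquad B_hv=b_h\sum_zv(z)\alpha_h(\cdot|z),\qquad F_h=B_h-\beta_hI,$$
where $\beta_h=b_h-\frac12$. Then $D_hD_h^*=I$. The fluctuation system is
$$dx=F_hx\,dt+B_h\,dW,\qquad dY=D_hx\,dt+D_h\,dW,\qquad x(0)=0,\tag{2}$$
where $W$ is standard Brownian motion on $V_h$.

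An eigenvalue $\lambda\ne1$ of $\alpha$ gives the eigenvalue $\frac12-b(1-\lambda)$ of $F$. Its real part is less than $\frac12$. For $b=1$, it is positive exactly under the Kesten–Stigum condition $\operatorname{Re}\lambda>\frac12$.

### The Threshold

Assume camouflage. The *pair system* on $V_0\oplus V_1$ is (2) with
$$F=F_0\oplus F_1,\qquad B=B_0\oplus B_1,\qquad D(v_0,v_1)=D_1v_1-D_0v_0,$$
driven by Brownian motion with covariance $\Sigma_s=sI\oplus(1-s)I$, where $0<s<1$. Put
$$N=\bigcap_{j\ge0}\ker DF^j,\qquad M=\{v_1:(v_0,v_1)\in N\text{ for some }v_0\}.$$
Thus $M$ consists of the fluctuations of misinformation whose visible evolution news can imitate. It is invariant under $F_1$.

Let $\theta_1,\dots,\theta_d$ be the positive real parts of the eigenvalues of $F_1$ on $V_1/M$, counted with multiplicity, and set
$$\Theta=\theta_1+\dots+\theta_d.$$
For example, $M=\{0\}$ if labels are exact and $F_0,F_1$ have no common eigenvalue.

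### The Information Exponent

Consider any of these three systems, with noise covariance $\Sigma$. Let $\Pi$ be the orthogonal projection onto $(\bigcap_j\ker DF^j)^\perp$. On that space put $\bar F=\Pi F\Pi^*$, $\bar B=\Pi B$ and $\bar D=D\Pi^*$. We will see that the Riccati equation
$$\bar FP+P\bar F^*+\bar B\Sigma\bar B^*=(P\bar D^*+\bar B\Sigma D^*)(P\bar D^*+\bar B\Sigma D^*)^*\tag{3}$$
has a unique positive semidefinite solution. Denote $\operatorname{tr}(\bar DP\bar D^*)$ by $m_h$ for system $h$ and by $m(s)$ for the pair system. Define
$$\psi(s)=\tfrac12\bigl[m(s)-sm_0-(1-s)m_1\bigr].$$

Let $L_n$ be the likelihood ratio of $H_1$ to $H_0$ for the first $n$ labels.

**Theorem 1.** *Under camouflage, for every $s\in(0,1)$,*
$$\Phi_n(s):=\mathbb E_0L_n^s=n^{-\psi(s)+o(1)}.$$
*The function $\psi$ is nonnegative, concave and differentiable, and $\psi(s)\to\Theta$ as $s\uparrow1$.* $\square$

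The next theorem is our main result.

**Theorem 2.**

1. *If $\nu_0\ne\nu_1$, then $J(c)\asymp c\ell$.*
2. *If $\nu_0=\nu_1$, then*
$$J(c)=c^{\gamma+o(1)},\qquad\gamma=\sup_{0<s<1}\min\{s,\psi(s)\}.$$
*Moreover, $\gamma<1$ if and only if $\Theta<1$.*
3. *If $\nu_0=\nu_1$ and $\Theta>1$, then*
$$J(c)=c\,\ell^{\kappa+o(1)},\qquad\kappa=\max_{u\ge0}\Big\{u-\sum_{i=1}^d\big(u\theta_i-\tfrac12\big)_+\Big\}\in(1,\infty).$$

$\square$

In particular, consider rules whose error probabilities are $O(c)$. If $\Theta<1$, every such rule allows camouflaged misinformation at least $c^{-(1-\gamma)+o(1)}$ retweets in expectation. If $\Theta>1$, a polylogarithmic number suffices, as Theorem 3 shows.

**Corollary.** *Assume camouflage.*

*(a) Passing the labels through a memoryless channel that is injective as a linear map leaves $\theta_1,\dots,\theta_d$, and hence $\Theta$ and $\kappa$, unchanged.*

*(b) If waiting costs $c$ under both hypotheses, the optimal cost is $c^{\min(\gamma,\tilde\gamma)+o(1)}$, where $\tilde\gamma=\sup_s\min\{1-s,\psi(s)\}$.*

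*(c) The formula $J(c)=c^{\gamma+o(1)}$ persists if the transition probabilities are changed by factors $1+O(\sqrt c)$. Thus camouflage need not be exact.* $\square$

The proofs are in Appendix A.

## 4 BranchStop: The Detection Algorithm

Unequal frequencies are detected by counting, so assume camouflage. Fix integers $\tau\ge1$ and $g\ge g_0:=\max\{\dim V_0+\dim V_1,b_0,b_1\}$. Write $e_y$ for a coordinate vector. The algorithm has three components.

- **Window counts.** Put $n_j=\lceil e^{j\tau}\rceil$. Divide the window $(n_j,n_{j+1}]$ into cells with endpoints $\lceil e^{j\tau+i/g}\rceil$, and record
$$\mathbf y=\Big(\sqrt g\sum_{k\in\text{cell }i}\frac{e_{Y_k}-\nu}{\sqrt k}\Big)_{i=1}^{g\tau}.$$

- **Offline matrices.** Let $S_h$ be the covariance of $\big(\sqrt g\,[Y(i/g)-Y((i-1)/g)]\big)_{i\le g\tau}$ in (2), and let
$$O_hv=\Big(\sqrt g\int_{(i-1)/g}^{i/g}D_he^{F_ht}v\,dt\Big)_{i\le g\tau}.$$

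- **Window score.** Put $|\mathbf y|_h^2=\langle\mathbf y,S_h^{-1}\mathbf y\rangle$ and $q_h(\mathbf y)=\min_v|\mathbf y-O_hv|_h^2$. Define
$$f=\tfrac12\bigl[q_0-q_1+\log(\det S_0/\det S_1)\bigr],$$
and let $f_K$ be $f$ clipped to $[-K,K]$.

**Algorithm 1: BranchStop.** Set $G_0=0$. For $j=1,2,\dots$:

1. Form $\mathbf y$ from the window $(n_{j-1},n_j]$.
2. In *score mode*, set $G_j=G_{j-1}+f_K(\mathbf y)$, and declare misinformation if $c\,n_je^{G_j}\ge1$.
3. In *residual mode*, declare misinformation if $\operatorname{dist}(\mathbf y,\operatorname{range}O_0)\ge\sqrt\ell\log\ell$.
4. If nothing has been declared and $n_j\ge1/c$, declare news.

**Theorem 3.** *(a) For every $\epsilon>0$, there are $\tau,g,K$, independent of $c$, for which score mode has cost $O(c^{\gamma-\epsilon})$.*

*(b) If $\Theta>1$, residual mode with $\tau=1$ and any $g\ge g_0$ has error probabilities $o(c)$ and cost $c\,\ell^{\kappa+o(1)}$.* $\square$

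Unlike the thresholds of QuickStop, the threshold in score mode falls as the cascade grows. Residual mode uses only the news model and upper bounds on $|\mathcal Z_1|$ and $b_1$.

### 4.1 Computational and Memory Complexities

Each retweet updates one cell in $O(|\mathcal Y|)$ operations. Each of the $O(\ell)$ windows requires at most two fixed quadratic forms. The algorithm stores $O(g\tau|\mathcal Y|)$ running numbers and the offline matrices. These sizes depend on neither $c$ nor the size of the cascade.

## 5 Evaluation with a Synthetic Model

Take four types and $b_0=b_1=1$. Under news, types are independent and uniform. Under misinformation, a retweet copies its parent's type with probability $\lambda\in(0,1)$ and is otherwise uniform. The classifier reports the true type with probability $\rho>0$ and otherwise reports a uniform label.

Put $\theta=\lambda-\frac12$ and $\sigma(t)=\sqrt{\theta^2+t\lambda(1-\lambda)}$. The output of system 1 consists of three independent copies of
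$$dx=\theta x\,dt+\lambda\,dW,\qquad dY=\rho x\,dt+\rho\,dW+\sqrt{1-\rho^2}\,dW'.$$
The scalar Riccati equation gives $m_1=3[\theta-\rho^2\lambda+\sigma(\rho^2)]$. The output of system 0 is Brownian motion. Hence $m_0=0$, and $m(s)$ is obtained from $m_1$ by replacing $\rho^2$ with $(1-s)\rho^2$. Writing $\sigma=\sigma(\rho^2)$, we get
$$\psi(s)=\tfrac32\bigl[s\theta+\sigma((1-s)\rho^2)-(1-s)\sigma\bigr],\qquad\Theta=3\theta_+.$$
Maximization gives
$$\gamma=\begin{cases}\dfrac{3(\sigma+\theta)^2}{8(\sigma-\theta)},&\sigma>3\theta,\\[2mm] \min\{1,3\theta\},&\sigma\le3\theta.\end{cases}$$
For $\lambda>5/6$, we have $\kappa=1/(2\lambda-1)$. The table lists $J(c)$, with rounded exponents and $o(1)$ terms omitted.

| $\lambda$ | 0.3 | 0.5 | 0.6 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Exact labels | $c^{0.048}$ | $c^{0.188}$ | $c^{0.338}$ | $c^{0.75}$ | $c\ell^{1.25}$ |
| Half the labels wrong ($\rho=1/3$) | $c^{0.002}$ | $c^{0.063}$ | $c^{0.3}$ | $c^{0.75}$ | $c\ell^{1.25}$ |

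- **Value of the Tree.** With exact labels and visible parents, counting parent–child agreements costs $O(c\ell)$ for every $\lambda$. Hiding the tree causes a polynomial loss exactly when $\lambda<5/6$.

- **Robustness to Classification Errors.** For $\lambda\ge2/3$, the exponents do not depend on $\rho$. For weaker correlations, noise can remove most of the exponent.

- **Value of Asymmetry.** For $\lambda=0.9$ and $\rho=1$, part (b) of the Corollary gives exponent $\tilde\gamma\approx0.547$, compared with $\gamma=1$.

## 6 Related Work

The cost criterion and the use of edge types come from [1]. Oren-Loberman, Azar and Huleihel [2] place the Markov chain on the paths of a graph, and Toma and Huleihel [3] treat several classes of information. These papers derive stopping rules and performance guarantees. Sethi et al. [4] obtain asymptotically optimal tests for composite hypotheses on observed Markov chains. General first-order theory for dependent data [5] assumes that a normalized log-likelihood ratio converges with sufficiently light tails. Here those tails determine the answer.

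For $b=1$, recursion (1) is a balanced Pólya urn. The change in its fluctuations at eigenvalue $1/2$ is classical [6, 7]. Addario-Berry et al. [8] study reconstruction of the root for the two-type process. The closest statistical work is by Bercu and Laulin [9]. For the noiseless symmetric two-type case, they find the growth of Fisher information in each regime and construct estimators and fixed-level tests. Their results do not give optimal error exponents or sequential costs. Part (a) of the Corollary is in the spirit of robust reconstruction on trees [10].

Computing Gaussian error exponents through Kalman filters is a known technique [11, 12], and large deviations for an unstable scalar system appear in [13]. Sums over unstable modes also occur in data-rate theorems [14]. Residual mode follows the parity-space idea of fault detection [15], and our passage from types to labels is related to [16]. The main additional work is to transfer the Gaussian exponent to polynomially rare events of the hidden cascade, which a single functional limit theorem does not control.

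## 7 Conclusions

We determined the exponents of the optimal detection cost on hidden branching cascades and gave an algorithm that achieves them. Under camouflage, quick detection is governed by the total excess $\Theta$ over the Kesten–Stigum bound. At $\Theta=1$ we obtain $c^{1+o(1)}$ but do not identify the lower-order factor. Our model assumes that a post's chance of being retweeted does not depend on its type. Removing this assumption remains open.

## A Appendices

Constants $C$ may change from line to line and do not depend on $c$ or on time. We say when they are also independent of $\tau$ and $g$. Besides Azuma's inequality, Girsanov's theorem and martingale central limit theorems, we use four standard results.

- **Riccati equations [17].** Suppose $R\succeq0$, $(\tilde F,\bar D)$ is observable and $(\tilde F,R^{1/2})$ is stabilizable. Then $\tilde FP+P\tilde F^*+R-P\bar D^*\bar DP=0$ has a unique positive semidefinite solution. It is the only symmetric solution for which $\tilde F-P\bar D^*\bar D$ is stable. The Riccati differential equation started at zero converges to it.
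- **Innovations [18, Ch. 7].** If $dY=a\,dt+dW$, with $a$ adapted and $\mathbb E\int|a|^2<\infty$, the relative entropy of $Y$ with respect to Wiener measure is $\frac12\int\mathbb E|\mathbb E[a_t|Y_{\le t}]|^2dt$.
- **Uniformity [19].** Weak convergence is uniform over uniformly bounded equicontinuous families of test functions.
- **Stochastic integrals [20].** Suppose martingales with uniformly bounded variances and adapted integrands converge jointly in law to continuous processes. Then their stochastic integrals and quadratic variations converge jointly with them.

### A.1 Preliminaries

Write $t^F=e^{F\log t}$. Choose $\eta\in(0,1/8)$ such that $\|t^{F_h}\|\le Ct^{1/2-2\eta}$ for $t\ge1$ and both $h$. Put
$$x_k=\sqrt k\,(p_k-\mu),\qquad\omega_k=e_{Z_k}-p_{k-1}.$$
The $\omega_k$ are bounded martingale differences, and $|x_k|\le C\sqrt k$. Expanding (1) gives, along every type sequence,
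$$x_k=\Big(\frac k{k-1}\Big)^Fx_{k-1}+\frac{B\omega_k}{\sqrt k}+O(k^{-3/2}),\tag{4}$$
and therefore
$$x_k=(k/n)^Fx_n+\sum_{j=n+1}^k(k/j)^F\Big(\frac{B\omega_j}{\sqrt j}+O(j^{-3/2})\Big).\tag{5}$$

**(P1) Good states.** Call $x_k$ *good* if $|x_k|\le k^{1/2-\eta}$. By (5) with $n=1$ and Azuma's inequality, this fails with probability at most $C\exp(-k^{2\eta}/C)$.

**(P2) One window.** Fix $\tau,g$, and consider a window with endpoints $n=\lceil e^t\rceil$ and $n'=\lceil e^{t+\tau}\rceil$, for any $t\ge0$. We have $e_{Y_k}-\nu=D(x_{k-1}/\sqrt{k-1}+\omega_k)$. Substituting (5) and replacing Riemann sums by integrals gives
$$\mathbf y=O_hx_n+\zeta,\qquad x_{n'}=e^{F\tau}(x_n+w).$$
Up to $O(n^{-1/2})$, both $\zeta$ and $w$ are sums of the $\omega_j/\sqrt j$ with bounded deterministic coefficients. They are therefore conditionally sub-Gaussian, uniformly in $n$ and $x_n$.

Along any sequence of good starting states with $n\to\infty$, (5) shows that $p_j\to\mu$ uniformly over the window in probability. The conditional covariance of $\omega_j$ thus tends to $I$, and
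$$\zeta\Rightarrow\mathcal N(0,S_h),\qquad w\Rightarrow\int_0^\tau e^{-Ft}B\,dW.$$
If $\tau$ is large, $x_{n'}$ is good with probability tending to one, since $\|e^{F\tau}\|\le Ce^{(1/2-2\eta)\tau}$.

**(P3) A common start.** There are type sequences for the two models, with identical labels, along which $x_k^0,x_k^1\to0$.

Indeed, couple $\mu_0$ and $\mu_1$ so that their labels agree. Choose a sequence of pairs whose counts stay within $O(1)$ of their targets, by always taking the pair with the largest deficit. The parent weights in $p_k$ are nondecreasing and at most $b/(k+b)$. Summation by parts gives $p_k-\mu=O(1/k)$.

**(P4) Sampling loses no mode.** For $\tau=1$ and $g\ge g_0$, we have $O_0v_0=O_1v_1$ if and only if $v=(v_0,v_1)\in N$.

To see this, put $U=\int_0^{1/g}e^{Ft}dt$. Equality means that $De^{Fi/g}Uv=0$ for $0\le i<g$, and hence for all $i\geq 0$ by Cayley–Hamilton. The eigenvalues of $F/g$ have imaginary parts in $[-1,1]$. So $U$ is invertible, and both $F$ and $U^{-1}$ are polynomials in $e^{F/g}$. Thus $DF^jv=0$ for all $j$. The converse is immediate.

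### A.2 Proof of Theorem 1

Fix $s\in(0,1)$. Let $\Phi^G_\tau$ be the Hellinger transform of the two output laws of (2) on $[0,\tau]$. Both laws are equivalent to Wiener measure, so $S_h\succ0$.

**Step 1: The Gaussian exponent.** Equation (3) has the standard form with
$$\tilde F=\bar F-\bar B\Sigma D^*\bar D,\qquad R=\bar B(\Sigma-\Sigma D^*D\Sigma)\bar B^*.$$
Observability holds by construction. Since $D\Sigma D^*=I$, the middle factor of $R$ is positive semidefinite with range $\ker D$. Moreover, $\tilde F$ is a quotient of $-\beta+B(I-\Sigma D^*D)$, where $\beta$ acts as $\beta_h$ on $V_h$. A left eigenvector of this matrix that annihilates $B\ker D$ is a left eigenvector of $-\beta$, so its eigenvalue is negative. This proves stabilizability. Hence the Kalman–Bucy mean squared error for $Dx(t)$ converges to $m_0$, $m_1$ or $m(s)$, respectively.

On the grid of Section 4, the pair output has covariance $sS_0+(1-s)S_1$. The Hellinger transform of the two grid laws is
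$$\Phi^G_{\tau,g}=\frac{(\det S_0)^{s/2}(\det S_1)^{(1-s)/2}}{\det(sS_0+(1-s)S_1)^{1/2}}.$$
The relative entropy of $\mathcal N(0,S)$ with respect to $\mathcal N(0,I)$ is $\frac12[\operatorname{tr}(S-I)-\log\det S]$. Therefore
$$-\log\Phi^G_{\tau,g}=s\,\mathrm{KL}_0+(1-s)\,\mathrm{KL}_1-\mathrm{KL}_{\rm pair}.$$
Let $g\to\infty$ through powers of two. Martingale convergence gives the same identity for paths.

By the innovations formula, each entropy is half the integral of $\mathbb E|Dx|^2$ minus the filtering error. The terms $\mathbb E|Dx|^2$ cancel, because the two components of the pair are independent. Consequently
$$-\tau^{-1}\log\Phi^G_\tau\longrightarrow\psi(s).\tag{6}$$
Hölder's inequality shows that $\psi$ is nonnegative and concave. The derivative of the Riccati equation in $P$ is the Lyapunov operator of a stable matrix, which is invertible. So $\psi$ is differentiable by the implicit function theorem.

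**Step 2: The endpoint.** For any symmetric solution $P$ of the pair equation, put $A=\tilde F-P\bar D^*\bar D$. Conjugation by $\left(\begin{smallmatrix}I&0\\P&I\end{smallmatrix}\right)$ shows that
$$\mathcal H_s=\begin{pmatrix}\tilde F^*&-\bar D^*\bar D\\-R&-\tilde F\end{pmatrix}$$
has the eigenvalues of $A$ and $-A$. For the stabilizing solution, this gives
$$m(s)=\operatorname{tr}\tilde F-\operatorname{tr}A=\operatorname{tr}\tilde F+\tfrac12\sum_{z\in\operatorname{spec}\mathcal H_s}|\operatorname{Re}z|.$$
The right side is continuous on $[0,1]$.

At $s=1$, the solution for system 0, embedded in the invariant subspace $\Pi V_0$, solves the pair equation. Its matrix $A$ preserves $\Pi V_0$ and is stable there. On the quotient, which is $V_1/M$, it acts as $F_1$. The absolute real parts of its eigenvalues therefore sum to $-\operatorname{tr}A+2\Theta$. Thus $m(s)\to m_0+2\Theta$ and $\psi(s)\to\Theta$.

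**Step 3: The upper bound.** We show that for every $\epsilon>0$, suitable $\tau,g,K$ give
$$\mathbb E_0e^{sG_j}+\mathbb E_1e^{-(1-s)G_j}\le Cn_j^{-\psi(s)+\epsilon}.\tag{7}$$

We first claim, with $C$ independent of $\tau$ and $g\ge g_0$, that
$$|\mathbf y|_1^2\le C\bigl(q_1(\mathbf y)+|\mathbf y|_0^2\bigr).\tag{8}$$
The norm $|\mathbf y|_h$ is the least $L^2$ norm of a deterministic input that produces $\mathbf y$ when substituted for $dW/dt$ in (2). Let $|\mathbf y|_*$ be the Euclidean norm of the first $g$ cells. Three facts give the claim.

- By causality, $|\mathbf y|_*\le C|\mathbf y|_h$.
- The input $e^{-\beta t}v$ produces the state $e^{Ft}v-e^{-\beta t}v$ and the output $O_hv$. So $|O_hv|_h\le|v|$.
- For $v\perp\ker O_h$, we have $|v|\le C|O_hv|_*$. This follows from (P4), and it is uniform in $g$ because $|O_hv|_*^2\to\int_0^1|D_he^{F_ht}v|^2dt$.

Write $\mathbf y=O_1v+\mathbf y'$ with $v\perp\ker O_1$ and $|\mathbf y'|_1^2=q_1(\mathbf y)$. Then $|\mathbf y|_1\le C(|\mathbf y|_*+|\mathbf y'|_*)+|\mathbf y'|_1$, which proves (8).

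Consider the quadratic forms $Q=s|\cdot|_1^2+(1-s)|\cdot|_0^2$ and $Q'=sq_1+(1-s)|\cdot|_0^2$. By (8), $Q/C\le Q'\le Q$. Their difference has rank at most $\dim V_1$, so $\int e^{-Q'/2}\le C\int e^{-Q/2}$.

Let $\zeta\sim\mathcal N(0,S_0)$ and $a\in\operatorname{range}O_0$. Then $q_0(a+\zeta)\le|\zeta|_0^2$. Also, $sq_1(a+\zeta)+(1-s)|\zeta|_0^2$ is a nonnegative quadratic polynomial in $\zeta$ with quadratic part $Q'$. Completing the square gives
$$\mathbb Ee^{sf(a+\zeta)}\le\frac{\int e^{-Q'/2}}{\det(2\pi S_1)^{s/2}\det(2\pi S_0)^{(1-s)/2}}\le C\,\Phi^G_{\tau,g}.$$
The same argument bounds the expectation of $e^{-(1-s)f}$ under model 1.

Put $\varrho=e^{-(\psi(s)-\epsilon)\tau}$. By (6), we can choose $\tau$, then $g$, then $K$, so that both Gaussian expectations with $f_K$ in place of $f$ are at most $\varrho/2$.

The functions $\zeta\mapsto e^{sf_K(a+\zeta)}$, for $a\in\operatorname{range}O_0$, are uniformly bounded and equicontinuous. Indeed, $q_0(a+\zeta)=q_0(\zeta)$, and $e^{-sq_1/2}$ is Lipschitz. By (P2), the conditional expectation of $e^{sf_K(\mathbf y)}$ in the cascade is at most $\varrho$ for all large $n$ and all good starting states. So, for large $j$,
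$$\mathbb E_0e^{sG_{j+1}}\le\varrho\,\mathbb E_0e^{sG_j}+e^{(j+1)K}\,\mathbb P_0(x_{n_j}\text{ is not good}).$$
The last term decays faster than any geometric sequence by (P1). This and the symmetric argument prove (7).

Hölder's inequality gives $\Phi_{n_j}(s)\le(\mathbb E_1e^{-(1-s)G_j})^s(\mathbb E_0e^{sG_j})^{1-s}$. Since $\Phi_n(s)$ is nonincreasing in $n$, the upper bound follows.

**Step 4: A one-window lower bound.** From now on, $\Pi$ projects onto $N^\perp$. Call a pair $x_n=(x_n^0,x_n^1)$ *aligned* if both states are good and $|\Pi x_n|\le r$. The constant $r$ is chosen in Step 6.

Write an aligned pair as $x_n=v+u$, with $v\in N$ and $u=\Pi x_n$. On the window $(n,n']$, define
$$\bar p_k^h=\mu_h+k^{-1/2}(k/n)^{F_h}v_h.$$
These vectors tend uniformly to $\mu_h$, and they have identical label marginals because $v\in N$.

Define a reference law $\bar{\mathbb P}$ with independent steps. At step $k$, draw $Y_k$ from the common marginal of the $\bar p^h_{k-1}$. Then draw $Z_k^0$ and $Z_k^1$ independently from $\bar p^0_{k-1}(\cdot|Y_k)$ and $\bar p^1_{k-1}(\cdot|Y_k)$.

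Let $\Lambda_h$ be the density of the type sequence of cascade $h$, started from $x_n^h$, with respect to its reference law. Let $\Lambda_h^\circ$ be the corresponding density when it starts from $v_h$. Set
$$\bar\Lambda_h=\bar{\mathbb E}[\Lambda_h^\circ\mid\text{labels}],\qquad\rho_h=\Lambda_h^\circ/\bar\Lambda_h,\qquad\Omega=(\Lambda_1\rho_0)^s(\Lambda_0\rho_1)^{1-s}.$$
Let $\Phi_{n\to k}(x)$ be the Hellinger transform of labels $n+1,\dots,k$ from the state pair $x$. For $k\ge n'$, we claim
$$\Phi_{n\to k}(x_n)\ge\bar{\mathbb E}\bigl[\Omega\,\Phi_{n'\to k}(x_{n'})\bigr].\tag{9}$$
Fix the window labels $y$. By conditional independence and $\bar{\mathbb E}[\rho_{1-h}|y]=1$, the joint measure of $y$ and the later labels under cascade $h$ is
$$\bar{\mathbb P}(y)\,\bar{\mathbb E}\bigl[\Lambda_h\rho_{1-h}\,\mathbb P_h(\,\cdot\mid x_{n'}^h)\,\big|\,y\bigr].$$
Apply Jensen's inequality to the concave function $(a_0,a_1)\mapsto a_1^sa_0^{1-s}$, and sum over all labels. This proves (9).

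**Step 5: The limit of the window.** Fix a large $\tau$. Take any sequence of aligned pairs with $n\to\infty$, and pass to a subsequence along which $u$ converges.

In logarithmic time, the sums of $(e_{Z_k^h}-\bar p_{k-1}^h)/\sqrt k$ converge jointly under $\bar{\mathbb P}$ to
$$X_h=D_h^*Y+X_h^\perp.$$
Here $Y,X_0^\perp,X_1^\perp$ are independent standard Brownian motions, with $X_h^\perp$ in $\ker D_h$. The convergence to $X_h^\perp$ also holds conditionally on the labels, in probability. Indeed, the vectors $e_{Z_k^h}-\bar{\mathbb E}[e_{Z_k^h}|Y_k]$ are conditionally independent and bounded, and their conditional covariances average to $I-D_h^*D_h$.

By (4), the difference $\Delta_k=\sqrt k(p_k-\bar p_k)$ satisfies
$$\Delta_k=(1-\beta/k)\Delta_{k-1}+B(e_{Z_k}-\bar p_{k-1})/\sqrt k+O(k^{-3/2}).$$
It therefore converges to
$$\Delta(t)=e^{-\beta t}u+x^\circ(t),\qquad x^\circ(t)=\int_0^te^{-\beta(t-t')}B\,dX(t').$$
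Expand $\log[p_{k-1}(Z_k)/\bar p_{k-1}(Z_k)]$ to second order and use convergence of stochastic integrals. Jointly with these processes,
$$\Lambda_h\Rightarrow\exp\Big(\int\langle\Delta_h,dX_h\rangle-\tfrac12\int|\Delta_h|^2dt\Big).$$
The same holds for $\Lambda_h^\circ$ with $x_h^\circ$ in place of $\Delta_h$. That limit has mean one. Under it, $W_h=X_h-\int x_h^\circ dt$ is Brownian motion and $(x_h^\circ,Y)$ solves (2).

The conditional densities $\bar\Lambda_h$ converge jointly as well. To check this, approximate the limiting $\Lambda_h^\circ$ in $L^1$ by a bounded Lipschitz function of finitely many values of $X_h$. The prelimit densities are uniformly integrable, since they and their limit have mean one. So the same approximation holds in the prelimit. For the bounded Lipschitz function, convergence of conditional expectations follows from the conditional central limit theorem above. Conditional expectation contracts $L^1$, which completes the check.

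Use the same symbols for the limits. Let $\mathbb Q$ have density $\bar\Lambda_1^s\bar\Lambda_0^{1-s}\rho_0\rho_1/\Phi_\tau^G$ with respect to the limiting reference law. It is a probability law, symmetric under $X\mapsto-X$. Since $\beta_h\ge\frac12$,
$$\Omega\ge\Phi_\tau^G\,\frac{d\mathbb Q}{d\bar{\mathbb P}}\,e^{\mathcal I-r^2/2},\qquad \mathcal I=s\!\int\!\langle e^{-\beta_1t}u_1,dW_1\rangle+(1-s)\!\int\!\langle e^{-\beta_0t}u_0,dW_0\rangle.$$
Symmetry gives $\mathbb Q(\mathcal I\ge0)\ge\frac12$.

We have $x_{n'}=(n'/n)^Fv+\Delta_{n'}$. So both terminal states are good with probability tending to one, and $\Pi x_{n'}=\Pi\Delta_{n'}$. Also $|e^{-\beta\tau}u|<r/2$. Fatou's lemma now gives
$$\liminf\bar{\mathbb E}[\Omega;\,x_{n'}\text{ aligned}]\ge\Phi_\tau^Ge^{-r^2/2}\Big(\tfrac12-\mathbb Q\big(|\Pi x^\circ(\tau)|\ge r/2\big)\Big).\tag{10}$$

**Step 6: Alignment is preserved.** We show that $\mathbb E_{\mathbb Q}|\Pi x^\circ(\tau)|^2\le C$, independently of $\tau$.

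Let $\mathcal W=\int\langle a,dW_h\rangle$ with deterministic $a$, and put $s_*=\min(s,1-s)$. The conditional law of $\mathcal W$ given $Y$ is the same under $\mathbb Q$ as under system $h$. In particular, it has the same constant conditional variance.

On a finite grid, the tilted output law is centered Gaussian with covariance
$$\bigl(sS_1^{-1}+(1-s)S_0^{-1}\bigr)^{-1}\preceq S_h/s_*.$$
The conditional mean of $\mathcal W$ given the grid under system $h$ is linear. Tilting therefore increases its second moment by a factor of at most $1/s_*$. Along dyadic grids, these conditional means and the tilted densities converge almost surely. By Fatou's lemma,
$$\mathbb E_{\mathbb Q}\mathcal W^2\le\|a\|_{L^2}^2/s_*.\tag{11}$$

The two outputs coincide, so $Dx^\circ dt+D\,dW=0$. On $[\tau-1,\tau]$, substitute the solution of $dx^\circ=Fx^\circ dt+B\,dW$, multiply by $e^{F^*(t-\tau+1)}D^*$, and integrate. This expresses
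$$\Big(\int_0^1e^{F^*t}D^*De^{Ft}dt\Big)x^\circ(\tau-1)$$
as Wiener integrals over that interval, with kernels bounded independently of $\tau$. The displayed matrix has kernel $N$. Hence $\Pi x^\circ(\tau-1)$, and then $\Pi x^\circ(\tau)$, has the same form. Now (11) proves the claim.

Choose $r$, independently of $\tau$, so that the probability in (10) is at most $1/4$. The sequence of aligned pairs was arbitrary. Thus, for all large $n$ and all aligned pairs,
$$\bar{\mathbb E}[\Omega;\,x_{n'}\text{ aligned}]\ge\tfrac18e^{-r^2/2}\Phi_\tau^G.$$
By (P3), a common label prefix of positive probability leads to an aligned pair at a fixed large time. Iterating (9) gives
$$\Phi_{n_j}(s)\ge C^{-1}\bigl(\tfrac18e^{-r^2/2}\Phi_\tau^G\bigr)^j.$$
Let $j\to\infty$, use monotonicity in $n$, and then let $\tau\to\infty$ in (6). This completes the proof. $\square$

### A.3 Proof of Theorems 2(2) and 3(a)

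**Upper bound.** By (7), a false positive at $n_j$ has probability at most $C(cn_j)^sn_j^{-\psi(s)+\epsilon}$. Under $H_1$, the probability that misinformation has not been declared by $n_j$ is at most $C(cn_j)^{s-1}n_j^{-\psi(s)+\epsilon}$. The next window, or the final false negative, costs at most $Ccn_j$. The total cost is therefore at most
$$C\sum_{n_j\le C/c}c^sn_j^{s-\psi(s)+\epsilon}\le C\ell\,c^{\min\{s,\psi(s)\}-\epsilon}.$$
Choosing $s$ near the supremum and decreasing $\epsilon$ proves Theorem 3(a).

**Lower bound.** Fix $n\le1/c$. A rule pays $c_{\rm I}$ under $H_0$ on $\{T\le n,\delta=1\}$. On the complement, it pays at least $\min(c_{\rm II},cn)$ under $H_1$. Hence
$$J(c)\ge C^{-1}\,\mathbb E_0\min\{1,cnL_n\}.\tag{12}$$
Under the law with density $L_n^s/\Phi_n(s)$ relative to $\mathbb P_0$, the ratio $\log L_n/\log n$ tends to $-\psi'(s)$ in probability. This follows from Markov's inequality and Theorem 1 at nearby values of $s$. Undoing the tilt in (12) gives
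$$J(c)\ge n^{-\psi(s)+s\psi'(s)-o(1)}\min\{1,cn^{1-\psi'(s)}\}.\tag{13}$$

Since $\psi(s)\to\Theta$ as $s\uparrow1$, we have $\gamma=1$ exactly when $\Theta\ge1$. In that case, $J(c)\ge\pi_1c$ suffices. For $\Theta<1$ there are two cases.

- If $\psi$ is nondecreasing, then $\gamma=\Theta$. Take $n=\lfloor1/c\rfloor$. The exponent of $c$ in (13) is $\psi(s)+(1-s)\psi'(s)$, which tends to $\Theta$ as $s\uparrow1$.
- Otherwise, $\psi$ is positive and is strictly decreasing near 1. So $\min\{s,\psi(s)\}$ has an interior maximizer $s$. There, either $\psi(s)<s$ and $\psi'(s)=0$, or $\psi(s)=s$ and $\psi'(s)\le0$. Take $n=\lfloor c^{-1/(1-\psi'(s))}\rfloor$. The exponent is $(\psi-s\psi')/(1-\psi')=\psi(s)=\gamma$. $\square$

### A.4 Proof of Theorems 2(3) and 3(b)

Let $\xi_k$ be the image of $x_k^1$ in $V_1/M$. Split this space into invariant subspaces $E_\theta$ according to the real part $\theta$ of the eigenvalue. Write $d_\theta=\dim E_\theta$, and write $\xi^\theta$ for the components. On $E_\theta$, we have $\|e^{Ft}\|\le C(1+|t|)^Ce^{\theta t}$ for all real $t$.

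The matrix $B=F+\beta I$ is invertible on $\bigoplus_{\theta>0}E_\theta$. On that space, the Gaussian limit of $w$ in (P2) therefore has covariance between $I/C$ and $CI$, independently of $\tau\ge1$.

**Upper bound.** We first prove that for every $\epsilon>0$ and all $n,r\ge1$,
$$\mathbb P_1(|\xi_n|\le r)\le Cn^\epsilon\prod_{i=1}^d\min\{1,rn^{-\theta_i}\}.\tag{14}$$
For a set $\mathcal A$ of positive real parts, put
$$\mathcal V(\xi)=\prod_{\theta\in\mathcal A}(1+|\xi^\theta|)^{-d_\theta},\qquad\Theta_{\mathcal A}=\sum_{\theta\in\mathcal A}\theta d_\theta.$$
For $a\ge2$, splitting the integral at $|\xi+w|=1$ gives
$$\int_{\mathbb R^k}(1+a|\xi+w|)^{-k}e^{-|w|^2/C}dw\le C'a^{-k}(\log a)(1+|\xi|)^{-k}.$$
Consequently, for Gaussian $w$ and large $\tau$,
$$\mathbb E\,\mathcal V(e^{F\tau}(\xi+w))\le C\tau^Ce^{-\Theta_{\mathcal A}\tau}\mathcal V(\xi)\le\tfrac12e^{-(\Theta_{\mathcal A}-\epsilon)\tau}\mathcal V(\xi).$$
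Fix such a $\tau$. The functions $w\mapsto\mathcal V(e^{F\tau}(\xi+w))/\mathcal V(\xi)$ are equicontinuous and bounded by a common polynomial in $|w|$. By (P2), the bound without the factor $\frac12$ holds for the cascade from every good state at a large time.

Iterate over windows ending at $n$, using (P1) for the other states. This gives $\mathbb E_1\mathcal V(\xi_n)\le Cn^{-\Theta_{\mathcal A}+\epsilon}$. Markov's inequality with $\mathcal A=\{\theta:n^\theta>r\}$ proves (14).

Now run residual mode. Under $H_0$, the residual is at most $|\zeta|$. Its sub-Gaussian tail gives total false positive probability $o(c)$. Under $H_1$, (P4) shows that the residual is at least $|\xi_{n_j}|/C-|\zeta|$ in the window starting at $n_j$. That window fails to trigger with probability at most
$$\mathbb P_1(|\xi_{n_j}|\le r)+o(c),\qquad r=C\sqrt\ell\log\ell.$$
Take $\epsilon<\Theta-1$. By (14), the false negative probability is $o(c)$, and
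$$\mathbb E_1T\le C+C\sum_jn_j^{1+\epsilon}\prod_i\min\{1,rn_j^{-\theta_i}\}.$$
The terms decrease geometrically once $n_j\ge r^{1/\min_i\theta_i}$. Writing $n_j=r^{2u}$ shows that each of the $O(\log\ell)$ earlier terms is at most $r^{2\kappa+O(\epsilon)}$. Thus $\mathbb E_1T\le\ell^{\kappa+o(1)}$.

**Lower bound.** Let $u$ attain the maximum defining $\kappa$. Since every $\theta_i<\frac12$, we have $u\ge\kappa>1$. Fix a small $\epsilon>0$, and put
$$n=\lfloor\ell^u\rfloor,\qquad r=\ell^{1/2-\epsilon},\qquad\mathcal E=\Big\{\max_{k\le n}|\xi_k|\le\ell^{1/2-\epsilon/2}\Big\}.$$
Call an event *negligible* if its probability is smaller than every power of $1/\ell$.

*Step 1: The modes can remain small.* We show that, for large $\ell$,
$$\mathbb P_1(\mathcal E)\ge\ell^{-\epsilon}\prod_i\min\{1,rn^{-\theta_i}\}.\tag{15}$$
Use windows with a large $\tau$. By (P3), with positive probability the state at a fixed large endpoint is good and has all $|\xi^\theta|<1$. At each later endpoint $n_j\le n$, require a good state, and require $|\xi_{n_j}^\theta|<1$ for every $\theta>0$ with $n_j\le nr^{-1/\theta}$.

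Let $\mathcal A$ be the set of components constrained at the end of a window. They were also constrained at its start. The allowed values of these components of $w$ form a set of volume at least $C^{-1}e^{-\tau\Theta_{\mathcal A}}$ inside a fixed ball. By (P2), the window succeeds with probability at least $C^{-1}e^{-\tau\Theta_{\mathcal A}}$, with $C$ independent of $\tau$. There are at most $u\log\ell/\tau$ windows. For large $\tau$, they all succeed with probability at least $\ell^{-\epsilon/2}\prod_i\min\{1,rn^{-\theta_i}\}$.

By (5) and Azuma's inequality, outside a negligible event,
$$|\xi_k^\theta-(k/k')^F\xi_{k'}^\theta|\le\ell^{\epsilon/4}(k/k')^{\theta_+}\qquad(k'\le k\le n).$$
For each $\theta$, take $k'$ to be the last endpoint up to $k$ at which that component was constrained. Then $(k/k')^{\theta_+}\le Cr$. So $|\xi_k|\le C\ell^{\epsilon/4}r$, which proves (15).

*Step 2: News can imitate these cascades.* We show that $\mathcal E\cap\{L_n>e^{\ell/2}\}$ is negligible under $H_1$.

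Identify $V_1/M$ with $M^\perp$. Choose a linear map $\Gamma:V_1\to N$ that vanishes on $M^\perp$ and satisfies $(\Gamma v)_1=v$ on $M$. Put $k_0=\lfloor\ell^{1-\epsilon/2}\rfloor$. Set $v_k=0$ for $k<k_0$, and for $k\ge k_0$ set
$$v_k'=\Big(\frac k{k-1}\Big)^Fv_{k-1},\qquad v_k=v_k'+\Gamma\bigl(x_k^1-(v_k')_1\bigr).$$
Then $v_k\in N$ and $(v_k)_1=x_k^1-\xi_k$ for $k\ge k_0$. By (4), for $k>k_0$,
$$v_k=v_k'+\Gamma B_1\omega_k/\sqrt k+O\bigl((1+|\xi_{k-1}|)/k\bigr).\tag{16}$$

Put $a=k_0^{1/2-\eta}+\ell^{1/2-\epsilon/2}=o(\sqrt{k_0})$. The estimates that follow hold on $\mathcal E$ outside negligible events. By (P1), $\max_{k\le k_0}|x_k^1|\le Ca$. Equation (16) and Azuma's inequality then give
$$|v_k|\le Ca(k/k_0)^{1/2-2\eta}=o(\sqrt k)\qquad(k_0\le k\le n).$$

Let $\bar p_k=\mu_0+(v_k)_0/\sqrt k$, replaced by $\mu_0$ if $k<k_0$ or if this vector is not at least $\mu_0/2$. Alongside cascade 1, draw $Z_k^0$ from $\bar p_{k-1}(\cdot|Y_k)$, and update $p_k^0$ by (1). Call the joint law $\mathbb S_1$. Let $\tilde p_k$ be the conditional law of $Z_{k+1}^0$ given the joint past. Since $v_k\in N$,
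$$|\tilde p_k-\bar p_k|\le C|x_k^1-(v_k)_1|/\sqrt k\le Ca/\sqrt k.$$

Subtracting (16) from (4), we find that $\Delta_k=\sqrt k(p_k^0-\bar p_k)$ satisfies
$$\Delta_k=(1-\beta_0/k)\Delta_{k-1}+\omega_k'/\sqrt k+O(a/k),$$
apart from a jump of size $O(a)$ at $k_0$. The $\omega_k'$ are bounded martingale differences. Since $\beta_0>0$, Azuma's inequality gives $\max_{k\le n}|\Delta_k|\le Ca$. Hence, for $k_0\le k\le n$,
$$p_k^0\ge\mu_0/2,\qquad\chi^2(\tilde p_k\|p_k^0)\le Ca^2/k.$$

Let $\mathbb S_0$ be the law under which $Z^0$ is cascade 0 and $Z_k^1$ is drawn from $p_{k-1}^1(\cdot|Y_k)$. The labels have law $\mathbb P_h$ under $\mathbb S_h$, and
$$\frac{d\mathbb S_1}{d\mathbb S_0}=\prod_{k\le n}\frac{\tilde p_{k-1}(Z_k^0)}{p_{k-1}^0(Z_k^0)}.$$
Because $p_k^0\ge(k+1)^{-b_0}/C$ always, the first $k_0$ factors contribute at most $e^{o(\ell)}$. Dividing each later factor by its conditional mean $1+\chi^2(\tilde p_{k-1}\|p^0_{k-1})$ makes their product a mean-one $\mathbb S_1$-martingale. The divergences sum to $O(a^2\log n)=o(\ell)$. By Markov's inequality, $d\mathbb S_1/d\mathbb S_0\le e^{\ell/4}$ on $\mathcal E$ outside a negligible event. Finally,
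$$\mathbb S_1\Big(L_n>e^{\ell/2},\ \frac{d\mathbb S_1}{d\mathbb S_0}\le e^{\ell/4}\Big)\le e^{\ell/4}\,\mathbb P_0(L_n>e^{\ell/2})\le e^{-\ell/4}.$$
This proves Step 2.

For $n\le e^{\ell/2}$, (12) implies
$$J(c)\ge C^{-1}cn\,\mathbb P_1(L_n\le e^{\ell/2}).\tag{17}$$
Steps 1 and 2 now give $J(c)\ge c\,\ell^{\kappa-O(\epsilon)}$. $\square$

### A.5 Proof of Theorem 2(1)

Apply (5) from time $\lceil\epsilon k\rceil$. The initial state contributes at most $C\epsilon^{2\eta}$ to $|p_k-\mu|$. By Azuma's inequality, every fixed deviation of $p_k$ from $\mu$ therefore has exponentially small probability. The same follows for the label frequencies on $(k/2,k]$. A frequency test after $C\ell$ retweets thus has cost $O(c\ell)$.

For the lower bound, note that these frequencies converge almost surely to $\nu_1>0$ under $H_1$. Assign the types in $\phi_0^{-1}(y)$ cyclically to successive occurrences of each label $y$. For large $k$, every type occurs at least $k/C$ times in $(k/2,k]$, and each such post has parent weight at least $1/(Ck)$. Irreducibility gives $p_k^0\ge1/C$ along this sequence. Hence $\limsup n^{-1}\log L_n\le C$ almost surely under $H_1$. Inequality (17), which does not use camouflage, completes the proof with $n=\lfloor\ell/(4C)\rfloor$. $\square$

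### A.6 Proof of the Corollary

(a) Let $\mathsf Q$ be the channel, and let $\iota$ send a vector on types to the corresponding vector on (type, output) pairs. The enlarged matrix $B'$ has range in $\iota V$ and satisfies $B'\iota=\iota B$. So all generalized eigenspaces of $F'$ with positive real part lie in $\iota V$. There the output is $\mathsf QD_he^{F_ht}v$. Since $\mathsf Q$ is injective, the part of $N$ in these eigenspaces is unchanged. The invariant space $N$ splits along generalized eigenspaces, so the $\theta_i$ are unchanged.

(b) Exchanging the hypotheses replaces $\psi(s)$ by $\psi(1-s)$. The symmetric cost dominates both asymmetric costs, which gives the lower bound. For the upper bound, run score mode and its exchanged version in parallel, and follow whichever crosses its score threshold first. If neither does, stop when both have expired. This costs at most a constant times the sum of their costs.

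(c) Truncating a rule by declaring news at time $\lceil1/c\rceil$ increases its cost by at most a constant factor and makes its loss bounded. Reveal the parents and types. Each step of the likelihood ratio between the perturbed and original models is $1+O(\sqrt c)$, with conditional mean one. Over $\lceil1/c\rceil$ steps, every fixed positive or negative moment is therefore bounded. By Hölder's inequality, for every $\epsilon>0$, either optimal cost is at most a constant times the $(1-\epsilon)$th power of the other. $\square$
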